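\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ch}{\gg_P}
\newcommand{\cl}{\mathrel{\overline{\gg}_P}}
\newcommand{\ord}{\trianglerighteq}

\begin{document}

\title[Closed chain majorization of similarly ordered matrices]{The closed chain majorization order on similarly ordered parameter matrices is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic comparisons of systems with two heterogeneous parameters are commonly proved for one T-transform and then carried along a chain that stays in the class $P_n$ of similarly ordered $2\times n$ matrices. Since reliability functions are continuous in the parameters, the full scope of this method is the order defined by all continuous functions that are monotone along such chains. For one parameter this order is vector majorization. For two parameters we prove that every effectively closed subset of $[0,1]$ is, for all sufficiently large $n$, the section of the order along a rational line segment. Hence, for every sufficiently large fixed $n$, the order is undecidable, has a Cantor set as a section, and is not described by finitely many inequalities in polynomials, exponentials and logarithms. The same holds for the topological closure of the chain relation.
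\end{abstract}

\maketitle

\noindent MSC 60E15, 90B25, 15B51, 03D35

\section{Introduction}

A series system with component lifetimes $X_1,\ldots,X_n$ fails at the smallest order statistic $X_{1:n}$, and a parallel system fails at the largest one, $X_{n:n}$. One would like to tell from the parameters of the components which of two systems is more reliable. Two families for which this has been studied are the Weibull-G and Gompertz Makeham distributions. The first, $W\text{-}G(\alpha,\beta,\gamma)$, has survival function $\exp\{-\alpha w(\gamma x)^\beta\}$, where $w=F/(1-F)$ is the odds function of a baseline distribution \cite{BSC}. The second, $GM(\alpha,\beta,\lambda)$, has hazard rate $\lambda+\alpha e^{\beta x}$.

When one parameter vector varies, the usual tool is vector majorization; see Kundu et al.\ \cite{KCB} for the Gompertz Makeham case. Majorization is useful because it has two equivalent descriptions \cite{MOA}. Chains of T-transforms serve to prove comparisons, and inequalities between partial sums serve to check whether a comparison applies.

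When two parameters vary, they form a $2\times n$ matrix, and one uses chain majorization together with the differential criterion of Rinott \cite{Rin}. That criterion typically holds only when the two rows are ordered in a prescribed way, for instance on the class $P_n$ of matrices with similarly ordered rows. The resulting theorems therefore assume a chain of T-transforms whose intermediate matrices remain in the class. Balakrishnan et al.\ \cite{BHM} used this scheme for generalized exponential components, and Patra et al.\ \cite{PKN} for Pareto type components. Datta and Gupta \cite[Theorems 3 and 8]{DG} used it for the smallest order statistic of Weibull-G and Gompertz Makeham samples. These works give no counterpart of the partial sum test.

In this paper we ask exactly which pairs of systems the scheme can compare. Finite chains are not the whole answer, because a comparison passes to limits of parameter matrices. We write $A\ord B$ if $\psi(A)\geq\psi(B)$ for every continuous $\psi$ on $P_n$ that no T-transform within $P_n$ can increase. This order collects everything that follows from the one-step comparison and continuity alone.

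Our main result, Theorem \ref{main}, is that for every effectively closed set $E\subset[0,1]$ and all sufficiently large $n$ there are rational $A,B_0,B_1\in P_n$ with
\[
\{t\in[0,1]: A\ord(1-t)B_0+tB_1\}=E .
\]
So for large $n$ no algorithm can replace the partial sum test. The matrices we construct have ties within their rows, and we have not tried to make $n$ small. The result concerns chains confined to $P_n$ and the class of all continuous comparisons. A comparison within one specified model may still be easy.

Earlier structural work shows that products of T-transforms do not exhaust the doubly stochastic matrices (Marcus et al.\ \cite{MKS}; see Hack and Mendl \cite{HM} for weighted versions). The closest undecidability result in the literature that we know is due to Krishna et al.\ \cite{KKS}. It concerns exact reachability, by finitely many moves with constant velocities, in a non-convex region. That mechanism is not available here. Limits of chains move many pairs of columns at once, and near our matrices the permitted region is convex, apart from the labelling of equal columns. With constant velocities a straight path would then suffice. We use instead the dependence of a transfer's direction on the current matrix. The main new device is a configuration of six columns that acts as a lock even under simultaneous transfers. We borrow the piecewise affine simulation of machines from work such as Koiran et al.\ \cite{KCG}, and the idea of running an infinite computation on shrinking scales from Asarin and Maler \cite{AM}.

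Section 2 contains definitions and lemmas. Section 3 proves the main result and its consequences. Section 4 restates the order in terms of Weibull-G and Gompertz Makeham series systems, and Section 5 concludes.

\section{Definitions}

For lifetimes $X,Y$ with hazard rates $r_X,r_Y$, we write $X\leq_{hr}Y$ if $r_X\geq r_Y$ everywhere. A $2\times n$ matrix $X$ is viewed as a list of points $x_i=(\alpha_i,\beta_i)$ of the plane, and $x_i\leq x_j$ is meant coordinatewise. The norm $\|X\|$ is the largest absolute value of an entry.

\subsection{Multivariate chain majorization}
Let $\Pi_{ij}$ be the permutation matrix exchanging $i$ and $j$, and put $L_{ij}=I-\Pi_{ij}$. A \emph{T-transform} is a matrix $T^\lambda_{ij}=\lambda I+(1-\lambda)\Pi_{ij}$ with $0\leq\lambda\leq1$. It is non-expansive: $\|XT-YT\|\leq\|X-Y\|$. As in \cite{DG}, let
\[
P_n=\{X:\ \alpha_i,\beta_i>0,\ (\alpha_i-\alpha_j)(\beta_i-\beta_j)\geq0\text{ for all }i,j\}.
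\]
Let $D_n$ be the convex subset of $P_n$ on which $x_1\leq\cdots\leq x_n$. A function $\psi:P_n\to\mathbb R$ is \emph{admissible} if it is continuous and $\psi(XT)\leq\psi(X)$ whenever $T$ is a T-transform and $X,XT\in P_n$. For $A,B\in P_n$ we write
\begin{enumerate}
\item $A\ch B$ if $B=AT_1\cdots T_k$ for T-transforms with $AT_1\cdots T_l\in P_n$ for all $l$;
\item $A\cl B$ if $(A,B)$ is a limit of pairs $(A',B')$ with $A'\ch B'$;
\item $A\ord B$ if $\psi(A)\geq\psi(B)$ for every admissible $\psi$.
\end{enumerate}
Each relation implies the next. We call $\ord$ the \emph{closed chain majorization order} on $P_n$.

\subsection{Mixing paths}
A \emph{mixing path} is an absolutely continuous path $X(s)$ of real $2\times n$ matrices, on a compact interval, such that almost everywhere
\[
\dot x_i=\sum_{j\neq i}u_{ij}(s)(x_j-x_i)
\]
with integrable rates $u_{ij}=u_{ji}\geq0$. Its \emph{weight} is $\int\sum_{i<j}u_{ij}\,ds$. For $s<s'$ we have $X(s')=X(s)Q$ with $Q$ doubly stochastic. An affine map of the plane sends a mixing path to a mixing path with the same rates. If $\lambda>1/2$, then $T^\lambda_{ij}=\exp(-\omega L_{ij})$ with $e^{-2\omega}=2\lambda-1$, so the segment from $X$ to $XT^\lambda_{ij}$ is a mixing path of weight $\omega$. For fixed vectors $\pi_i\in\mathbb R^2$,
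\begin{equation}\label{rinott}
\frac{d}{ds}\sum_i\pi_i\cdot x_i=-\sum_{i<j}u_{ij}\,(\pi_i-\pi_j)\cdot(x_i-x_j).
\end{equation}

\begin{lem}\label{approx}
If a mixing path of weight at most $1/(4n)$ runs from $A$ to $B$ inside $D_n$, then $A\cl B$.
\end{lem}
\begin{proof}
Write the path as $AM(s)$, where $\dot M=-M\sum_{i<j}u_{ij}L_{ij}$ and $M$ starts at $I$. Let $H$ have columns $(i,i)$. Each entry of $HM(s)$ stays within $1/4$ of its initial value. So for $\eta>0$, consecutive entries in each row of $(A+\eta H)M(s)$ increase by at least $\eta/2$.

Cut the time interval into pieces of weight at most $\rho$. On a piece of weight $\rho'$, replace the evolution by the product of the T-transforms $I-(\int u_{ij})L_{ij}$, at an error $O(\rho'^2)$. Every partial product of the resulting chain is then within $O(\rho)$ of a value of $M$. For $\rho$ small in terms of $\eta$, the chain started at $A+\eta H$ stays in $D_n$ and ends within $O(\eta)$ of $B$. Let $\eta\to0$.
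\end{proof}

\begin{lem}\label{pseudo}
Let $A\in P_n$ have at least two distinct columns, and let $\theta$ be the least positive difference between two entries of the same row of $A$. Suppose that $A\ord B$, that $\|B-A\|\leq\theta/(8n)$, and that $b_i=b_j$ whenever $a_i=a_j$. For $0<\varepsilon\leq\theta/(8n)$ there is a mixing path $Y$ on $[0,1]$, made of finitely many T-transforms, with $Y(0)=A$ and
\begin{enumerate}
\item $\|Y(s)-A\|\leq n(\|B-A\|+\varepsilon)$ for all $s$;
\item $\|Y(1)-B\|\leq\varepsilon$;
\item $y_i(s)\leq y_j(s)+(2\varepsilon,2\varepsilon)$ for all $s$, whenever $a_i\leq a_j$ and $a_i\neq a_j$.
\end{enumerate}
\end{lem}
\begin{proof}
Define
\[
f(X)=\inf\max\Big\{\max_l\operatorname{dist}(X_l,P_n),\ \|X_k-B\|\Big\},
\]
where the infimum is over all chains $X_0=X$, $X_l=X_{l-1}T_l$, of any length $k\geq0$. By non-expansiveness $f$ is $1$-Lipschitz. Also $f(X)\leq f(XT)$ for $X\in P_n$. Thus $-f$ is admissible, and $f(A)\leq f(B)=0$.

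Choose a chain from $A$ for which the maximum is less than $\varepsilon$. Since $T^\lambda_{ij}\Pi_{ij}=T^{1-\lambda}_{ij}$, relabelling columns makes every $\lambda$ at least $1/2$. The chain then ends within $\varepsilon$ of $B\Pi$ for some permutation matrix $\Pi$. After a small perturbation every $\lambda$ exceeds $1/2$. Join consecutive terms by segments to obtain $Y$.

In each row of $Y(s)$ the sum of the $k$ smallest entries is nondecreasing in $s$, and its total increase is at most $\rho=n(\|B-A\|+\varepsilon)\leq\theta/4$. Hence each entry of $Y(s)$ is within $\rho$ of some entry in the same row of $A$. By continuity it is within $\rho$ of its own initial value, which is (1). It follows that $\|A\Pi-A\|<\theta$. So $A\Pi=A$ and $B\Pi=B$, which gives (2).

Finally, each vertex of $Y$ is within $\varepsilon$ of some $Z\in P_n$, and $\|Z-A\|<\theta/2$. For $i,j$ as in (3), $z_j$ exceeds $z_i$ in one coordinate, so $z_i\leq z_j$. This proves (3) at the vertices, and hence on the segments.
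\end{proof}

The next lemma is a case of the accessibility argument of Krener \cite{Kre}, used for stochastic matrices by Johansen \cite{Joh}.

\begin{lem}\label{triangle}
Let $R$ be a rational $2\times3$ matrix of rank two with zero row sums, and let $\omega>0$. There is a rational $R^*$ such that every $R'$ with zero row sums that is close enough to $R$ can be taken to $R^*$ by a mixing path of weight at most $\omega$.
\end{lem}
\begin{proof}
The polynomial map
\[
M(s_1,s_2,s_3,s_4)=(I-s_1L_{12})(I-s_2L_{23})(I-s_3L_{12})(I-s_4L_{13})
\]
takes values in the four-dimensional affine space $\mathcal A$ of $3\times3$ matrices with unit row and column sums. Put $S=I-sL_{23}$ with $s\neq0$. The partial derivatives at $(0,s,0,0)$ span the same space as
\[
L_{12}S,\qquad L_{23},\qquad SL_{13},\qquad L_{12}L_{23}-L_{23}L_{12}.
\]
As $s\to0$ these tend to three independent symmetric matrices and a nonzero antisymmetric one. So the Jacobian is not identically zero, and it is nonzero at some arbitrarily small rational point with positive coordinates. Let $M^*$ be the value there. Every matrix of $\mathcal A$ near $M^*$ is then a product of four T-transforms of total weight at most $\omega$.

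Put $R^*=RM^*$. Adding a row of ones makes $R$ invertible, so $R'=RU$ with $U\in\mathcal A$ near $I$. The matrix $U^{-1}M^*$ takes $R'$ to $R^*$.
\end{proof}

\subsection{Effectively closed sets}
A set $E\subset[0,1]$ is \emph{effectively closed} if $E=[0,1]\setminus\bigcup_jI_j$ for a computable sequence of open, possibly empty, intervals $I_j$ with rational endpoints.

A \emph{program} consists of nonempty rational polytopes $\Gamma_1,\ldots,\Gamma_N\subset[0,1]^d\times[0,1]^d$ and rational affine maps $z^0,z^1:[0,1]\to[0,1]^d$ with $(z^0(t),z^1(t))\in\Gamma_1$ for all $t$. We say that $t$ \emph{survives} if $z^0(t),z^1(t)$ extend to an infinite sequence $(z^k)$ with $(z^k,z^{k+1})\in\bigcup_\tau\Gamma_\tau$ for all $k$.

\begin{lem}\label{program}
Every effectively closed set is the set of survivors of a program.
\end{lem}
\begin{proof}
Consider an algorithm that reads binary digits one at a time. After $k$ digits it halts if the closed dyadic interval they determine lies in one of $I_1,\ldots,I_k$. Otherwise it reads the next digit. On any binary expansion of $t$, it halts if and only if $t\notin E$.

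By Minsky's theorem, the work tape of a Turing machine can be simulated step by step by two counters, using increments, decrements and tests for zero \cite{Min}, \cite[Section 7.8]{HU}. Implement the algorithm in this way, with an initial step that only changes the control state. Code the control states by distinct rationals $e\in[0,1]$. Represent a configuration by $(e,y,v_1,v_2)$, where $y$ is the unread part of the input and $v_i=2^{-m}$ if counter $i$ holds $m$. Initially $y=t$ and $v_1=v_2=1$.

An increment is $v_i'=v_i/2$. A test with decrement has the two branches $v_i'=v_i=1$ and $v_i'=2v_i\leq1$. Reading a digit has the two branches $y'=2y\leq1$ and $y'=2y-1\geq0$. Each branch fixes $e,e'$ and leaves the other coordinates unchanged, so it is a rational polytope. The halting state has no branch. Infinite sequences correspond exactly to non-halting runs on expansions of $t$.
\end{proof}

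\section{Results}

We first show that ties in $P_n$ can impose any homogeneous rational linear inequalities on the displacement along a mixing path. We then use such inequalities to build a lock, and use locks to run a program.

\subsection{Results for mixing paths with linear constraints}

\begin{theorem}\label{linear}
Let $A^\circ$ be a rational $2\times m$ matrix with distinct columns. Let $\mathcal C$ be a rational polyhedral cone in the space of $2\times m$ matrices with zero row sums. For every sufficiently large $n$ there are $\delta,C_0>0$ and a rational affine map $(\Delta,\omega)\mapsto\Phi(\Delta,\omega)$ with the following properties. If $\Delta\in\mathcal C$, $\omega\geq0$ and $\|\Delta\|+\omega\leq\delta$, then $\Phi(\Delta,\omega)\in D_n$, and:
\begin{enumerate}
\item[(a)] If a mixing path of weight at most $\omega$ runs from $A^\circ$ to $A^\circ+\Delta$ inside $A^\circ+\mathcal C$, then $\Phi(0,0)\cl\Phi(\Delta,\omega)$.
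\item[(b)] If $\Phi(0,0)\ord\Phi(\Delta,\omega)$, then some mixing path runs from $A^\circ$ to $A^\circ+\Delta$ inside $A^\circ+\mathcal C$ and stays within $C_0(\|\Delta\|+\omega)$ of $A^\circ$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal C$ be given by $J\geq1$ inequalities, and put $L=10J$. An invertible rational affine map of the plane affects only the constants. After such a map and a relabelling, the columns $(\alpha_i,\beta_i)$ of $A^\circ$ satisfy
\[
\alpha_1\geq2L,\qquad\alpha_{i+1}-\alpha_i\geq L,\qquad-1\leq\beta_i-\alpha_i\leq0.
\]
Write the columns of $\Delta$ as $(\Delta\alpha_i,\Delta\beta_i)$. By clearing denominators and adding multiples of the vanishing row sums, we put the inequalities in the form
\begin{equation}\label{ineq}
\sum_i\mu_{ij}\Delta\alpha_i\leq\sum_i\nu_{ij}\Delta\beta_i,\qquad j=1,\ldots,J,
\end{equation}
with nonnegative integers $\mu_{ij},\nu_{ij}$.

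\emph{Construction.} The matrix $\Phi(\Delta,\omega)$ contains the columns of $A^\circ+\Delta$, which form the \emph{core} and have level $0$. Every other column has a level $k\geq1$ and lies on the line $\beta=\alpha+k$. Let $\kappa$ be $n$ times the diameter of the columns of $A^\circ$ in the maximum norm. For each $j$, the first coordinates of the additional columns are as follows.
\[
\begin{array}{c|c|c}
 & \text{level }2j & \text{level }2j-1\\ \hline
\text{readers of }i & \alpha_i+\Delta\alpha_i & \beta_i+\Delta\beta_i-(2j-1)\\
 & (\mu_{ij}\text{ copies}) & (\nu_{ij}\text{ copies})\\[2pt]
\text{left end} & \alpha_1-L+\kappa\omega & \alpha_1-L+\kappa\omega\\[2pt]
\text{right end} & \alpha_m+jL-\kappa\omega-\sum_i\mu_{ij}\Delta\alpha_i & \alpha_m+jL-\kappa\omega-\sum_i\nu_{ij}\Delta\beta_i
\end{array}
\]
To reach a given large $n$, append constant columns of levels $2J+l$ with first coordinates $\alpha_m+(J+l)L$, for $l=1,2,\ldots$.

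Suppose $\Delta$ and $\omega$ are small. The readers of $i$ of even level lie directly above the $i$th core column, and those of odd level lie directly to its left. So that column and its readers form a totally ordered group. The left ends lie on one vertical line. The two right ends with index $j$ are comparable exactly when \eqref{ineq} holds for $j$. By the choice of $L$, different groups are strictly ordered in both coordinates. Thus, with a fixed labelling, $\Phi(\Delta,\omega)\in D_n$ for small $\Delta\in\mathcal C$ and small $\omega$.

\emph{Proof of (a).} Let $A^\circ+\Delta(s)$ be the given path and $\omega(s)$ its weight up to time $s$. Prolong it by keeping $\Delta(s)$ fixed while $\omega(s)$ rises to $\omega$. Since $\|\Delta(s)\|\leq\kappa\omega$, the path $\Phi(\Delta(s),\omega(s))$ lies in $D_n$ if $\delta$ is small.

We check that it is a mixing path. A reader moving to the right gets its velocity from a transfer with the right end of its level. A reader moving to the left gets it from the left end. The speeds of the readers add up to at most $\kappa\dot\omega$. So a further transfer between the two ends, at a nonnegative rate, gives the left end speed $\kappa\dot\omega$. The right end then has the required velocity, because the sum over the level is conserved. The total weight is $O(\omega)$, and Lemma \ref{approx} applies.

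\emph{Proof of (b).} Put $A=\Phi(0,0)$ and $B=\Phi(\Delta,\omega)$. Equal columns of $A$ are copies of one reader and remain equal in $B$. For small $\delta$, Lemma \ref{pseudo} gives paths $Y$ within $1/5$ of $A$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in time.

Apply \eqref{rinott} with $\pi_i=(-k,k)$ for a column of level $k$. A pair in one level contributes nothing. For a pair in different levels, $(\pi_i-\pi_j)\cdot(y_i-y_j)\geq1/5$. The functional has the same value at $A$ and $B$, so transfers between different levels have total weight $o(1)$. Transfers inside level $k$ preserve the sum of its columns and do not increase $\max|\beta-\alpha-k|$ on that level. Therefore each level sum changes by $o(1)$, and each column of positive level stays within $o(1)$ of its line.

At a given time let $\Delta'$ be the displacement of the core. Let $e_k$ be the sum of the horizontal displacements of the two ends of level $k$. Part (3) of Lemma \ref{pseudo}, applied to readers and their core columns, now gives
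\[
e_{2j}\leq-\sum_i\mu_{ij}\Delta'\alpha_i+o(1),\qquad e_{2j-1}\geq-\sum_i\nu_{ij}\Delta'\beta_i-o(1).
\]
Applied to the ends, it gives $e_{2j-1}\leq e_{2j}+o(1)$. Hence $\Delta'$ satisfies \eqref{ineq} up to $o(1)$.

Retain only the transfers between two core columns. This gives a mixing path $Z$ from $A^\circ$. By non-expansiveness it is within $o(1)$ of the core of $Y$. Its weight is bounded independently of $\varepsilon$, because its columns stay apart and, in the Euclidean norm,
\[
\frac{d}{ds}\sum_i\|z_i\|_2^2=-2\sum_{i<j}u_{ij}\|z_i-z_j\|_2^2 .
\]
Parametrize $Z$ on $[0,1]$ with constant total rate. Along a sequence $\varepsilon\to0$, the paths converge uniformly and the rates converge weak-$*$ in $L^\infty$. The integral form of the equation passes to the limit. The limit is a mixing path from $A^\circ$ to $A^\circ+\Delta$ that satisfies \eqref{ineq} and stays within $n\|B-A\|$ of $A^\circ$.
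\end{proof}

\subsection{Results for six columns}
A \emph{lock} is a $2\times6$ matrix near
\[
G=\begin{bmatrix}0&1&0&2&1&2\\0&0&1&-1&-2&-2\end{bmatrix}.
\]
Its last three columns are its \emph{reservoir}. Define
\[
p=\beta_2-\beta_1,\quad q=\alpha_1-\alpha_3,\quad\sigma=(\alpha_2+\beta_2)-(\alpha_3+\beta_3),\quad h=p+q+\sigma .
\]
These linear forms vanish at $G$ and are unchanged by translations of the plane. We call $h$ the \emph{content} of the lock. The vectors $\pi_i$ in the next proof form an infinitesimal expansive motion of $G$, in the sense of Connelly et al.\ \cite{CDR}.

\begin{theorem}\label{lock}
Let a mixing path stay within $1/4$ of $G$. Suppose that $p,q,\sigma\geq0$ and $\beta_2-\alpha_3$ is constant along it, and that $\min(p,q,\sigma)=0$ at its end. Then $\min(p,q,\sigma)=0$ at all times, $h$ is nondecreasing, and $h$ is constant on every time interval on which $\sigma>0$.
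\end{theorem}
\begin{proof}
Take $\pi_2=(0,1)$, $\pi_3=(-1,0)$ and all other $\pi_i=0$ in \eqref{rinott}. Almost everywhere,
\[
0=u_{12}p+u_{13}q+u_{23}\sigma+\sum_{r=4}^6\big\{u_{2r}(\beta_2-\beta_r)+u_{3r}(\alpha_r-\alpha_3)\big\}.
\]
The differences in the sum are positive. Hence $u_{2r}=u_{3r}=0$ for $r\geq4$, and $u_{12}p=u_{13}q=u_{23}\sigma=0$. So the pairs $12$, $13$, $23$ are used only when they are parallel to $(1,0)$, $(0,1)$, $(1,-1)$, respectively. Put
\[
\dot a=u_{12}(\alpha_2-\alpha_1),\qquad\dot b=u_{13}(\beta_3-\beta_1),\qquad\dot c=u_{23}(\alpha_2-\alpha_3),
\]
and $(g_1,-g_2)=\sum_{r\geq4}u_{1r}(x_r-x_1)$. All five numbers are nonnegative, and $g_1=0$ if and only if $g_2=0$. We have
\[
\dot x_1=(\dot a+g_1,\dot b-g_2),\qquad\dot x_2=(-\dot a-\dot c,\dot c),\qquad\dot x_3=(\dot c,-\dot b-\dot c).
\]
Therefore
\[
\dot p=\dot c-\dot b+g_2,\qquad\dot q=\dot a-\dot c+g_1,\qquad\dot\sigma=\dot b-\dot a,\qquad\dot ap=\dot bq=\dot c\sigma=0.
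\]
In particular $\dot h=g_1+g_2\geq0$.

While $p,q,\sigma$ are all positive, $\dot a=\dot b=\dot c=0$, so none of $p,q,\sigma$ decreases. If they were ever all positive they would remain so, contrary to the final condition. This proves the first claim.

Now suppose $\sigma>0$, so that $\dot c=0$. Recall that an absolutely continuous function has derivative zero almost everywhere on its zero set. Where $q=0$ we get $\dot a+g_1=0$, so $g_1=0$. Where $q>0$ we have $\dot b=0$ and $p=0$, so $g_2=\dot p=0$. In both cases $\dot h=0$ almost everywhere.
\end{proof}

We also need explicit motions of a lock. Consider the positions
\begin{equation}\label{positions}
x_1=(a+g,\,b-g),\qquad x_2=(1-a-c,\,c),\qquad x_3=(c,\,1-b-c).
\end{equation}
Here $\beta_2-\alpha_3=0$ and
\[
p=c-b+g,\qquad q=a-c+g,\qquad\sigma=b-a,\qquad h=2g.
\]
Thus $x_1,x_2,x_3$ are rational affine functions of $(p,q,\sigma,a)$. A mixing path can increase $a$ while $p=0$, increase $b$ while $q=0$, and increase $c$ while $\sigma=0$. Close to $G$ it can also increase $g$, since $(1,-1)$ is a positive combination of $x_4-x_1$ and $x_5-x_1$. In each case the weight is at most a constant times the increase.

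Call the lock \emph{closed} if $(p,q,\sigma)=(0,0,h)$ and \emph{open} if $(p,q,\sigma)=(h/2,h/2,0)$. The following operations keep $p,q,\sigma\geq0$.
\begin{itemize}
\item To \emph{open} a closed lock, increase $a$ by $h$ and then $c$ by $h/2$.
\item To \emph{close} an open lock, increase $c$ by $h/2$ and then $b$ by $h$.
\item To \emph{fill} an open lock, increase $g$. It stays open and its content grows.
\item To let a lock of content zero \emph{idle}, increase $a,b,c$ at equal rates.
\end{itemize}
Only filling changes the content.

\subsection{Results for the closed chain majorization order}

\begin{theorem}\label{simulate}
For every program and every sufficiently large $n$ there are rational $A,B_0,B_1\in D_n$ with the following property. For $t\in[0,1]$ and $B_t=(1-t)B_0+tB_1$, the statements ``$t$ survives'', $A\cl B_t$ and $A\ord B_t$ are equivalent.
\end{theorem}
\begin{proof}
Write $|V|$ for the sum of the coordinates of a vector $V$. For $z\in[0,1]^d$ put
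\[
\iota(z)=(1+z_1,\,2-z_1,\ldots,1+z_d,\,2-z_d)\in[1,2]^{2d},
\]
so that $|\iota(z)|=3d$. The sets
\[
\mathcal R_\tau=\{(\rho\,\iota(z),\tfrac12\rho\,\iota(z')):\ \rho\geq0,\ (z,z')\in\Gamma_\tau\}
\]
are rational polyhedral cones. Describe each by finitely many rational inequalities $\ell\leq0$, and let $\mathcal R=\bigcup_\tau\mathcal R_\tau$.

\emph{Step 1: the constraints.} Let $A^\circ$ consist of $M=6d+N$ copies of $G$, the $l$th translated by $(10l,0)$. Arrange $6d$ of these locks in three \emph{banks} of $2d$ locks, indexed by $k$ modulo $3$. Let $V_k$ be the vector of contents of bank $k$, and let $\sigma_{k,i}$ be the value of $\sigma$ in its $i$th lock. The other $N$ locks are \emph{selectors}, indexed by $\tau$. Let $\mathcal C$ be the cone of displacements defined by the following conditions, for all $k,i,\tau$.
\begin{enumerate}
\item[(C1)] In every lock $p,q,\sigma\geq0$, and both $\beta_2-\alpha_3$ and the sum of the six columns are unchanged.
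\item[(C2)] $|V_{k+1}|\geq\frac12|V_k|$.
\item[(C3)] $|V_0|\leq K\sum_\tau\min(p_\tau,q_\tau)$.
\item[(C4)] $\ell(V_k,V_{k+1})\leq K(\sigma_\tau+\sigma_{k+2,i})$ for every form $\ell$ describing $\mathcal R_\tau$.
\end{enumerate}
Here $K\geq48d$ is an integer such that every $\ell$ is at most $K/2$ on $[0,8]^{4d}$. Condition (C3) amounts to $2^N$ linear inequalities, so $\mathcal C$ is a rational polyhedral cone. Fix a large $n$, and take $\Phi,\delta,C_0$ from Theorem \ref{linear}.

\emph{Step 2: the target.} Let $0<\varepsilon\leq\omega$ be small rationals, chosen below. Given points $z^0,z^1,\ldots$, put $\xi_k=\varepsilon2^{-k}\iota(z^k)$ and $\xi_{-1}=2\xi_0$. For $k\geq1$ let $S_k$ be the state in which all bank locks are closed, all selectors are open with content $\varepsilon2^{-k}$, and
\[
(V_{k-1},V_k,V_{k+1})=(\xi_{k-1},\xi_k,\xi_{k-2}).
\]
The state $S_1$ involves only $z^0(t)$ and $z^1(t)$, so it is defined for every $t$.

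Let $R$ be the reservoir of $G$ with its centroid moved to the origin. Take $R^*$ from Lemma \ref{triangle}, with weight $\omega/(2M)$. Define $A^\circ+\Delta_t$ lock by lock. Up to the translation of the lock, its first three columns are given by \eqref{positions}, with $(p,q,\sigma)$ as in $S_1$ and $a=\varepsilon$. Its reservoir is the translate of $R^*$ that preserves the sum of the six columns.

Then $\Delta_t$ is a rational affine function of $t$. It satisfies (C1)--(C3) by inspection. It satisfies (C4) because every bank lock is closed, with content in $[\varepsilon/2,4\varepsilon]$. Moreover $\|\Delta_t\|=O(\omega)$, uniformly in $t$ and $\varepsilon\leq\omega$. Fix $\omega$ so that
\[
\|\Delta_t\|+\omega\leq\delta,\qquad C_0(\|\Delta_t\|+\omega)\leq1/4.
\]
The number $\varepsilon$ is fixed in Step 3, independently of $t$. Put $A=\Phi(0,0)$ and $B_t=\Phi(\Delta_t,\omega)$.

\emph{Step 3: if $t$ survives, then $A\cl B_t$.} Let $(z^k)$ be an infinite sequence for $t$. For $k\geq1$ choose $\tau$ with $(z^{k-1},z^k)\in\Gamma_\tau$. Round $k$ leads from $S_{k+1}$ to $S_k$ by these operations, in order:
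\begin{enumerate}
\item fill all selectors until their contents have doubled;
\item close every selector except $\tau$;
\item open the locks of bank $k+1$, fill them from $\xi_{k+1}$ to $\xi_{k-2}$, and close them;
\item reopen the selectors that were closed.
\end{enumerate}
Put $\rho=\varepsilon2^{-k}$. The coordinates of $\xi_{k+1}$ lie in $[\rho/2,\rho]$ and those of $\xi_{k-2}$ in $[4\rho,8\rho]$. So the filling is possible, and all contents in the round lie in $[\rho/2,8\rho]$.

Conditions (C1) and (C2) hold throughout. Selector $\tau$ stays open, so the right side of (C3) is at least $K\rho/4\geq12d\rho\geq|V_0|$. In (C4), for selector $\tau$ and a lock of bank $k+1$, the left side is nonpositive because $(V_{k-1},V_k)\in\mathcal R_\tau$. For any other selector and bank lock, at least one of the two is closed at each moment. The right side is then at least $K\rho/2$, which suffices.

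Perform the rounds in the order $\ldots,3,2,1$, with durations $2^{-k}$. In each lock, round $k$ increases $a$ by at most $\rho$, and it increases $b,c,g$ by $O(\rho)$. So the rounds fit together into a mixing path that starts with all contents zero and increases $a$ by at most $\varepsilon$. Before the rounds, let each lock idle by the amount needed for its final value of $a$ to be exactly $\varepsilon$.

So far the weight is $O(\varepsilon)$, each reservoir has moved by $O(\varepsilon)$, and the first three columns of each lock are at their target. Choose $\varepsilon$ so small that this weight is at most $\omega/2$ and Lemma \ref{triangle} applies to every centred reservoir. Finish by taking each reservoir to the shape $R^*$, which does not affect (C1)--(C4). The whole path runs from $A^\circ$ to $A^\circ+\Delta_t$ inside $A^\circ+\mathcal C$ and has weight at most $\omega$. Theorem \ref{linear}(a) gives $A\cl B_t$, and hence $A\ord B_t$.

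\emph{Step 4: if $A\ord B_t$, then $t$ survives.} Theorem \ref{linear}(b) gives a mixing path from $A^\circ$ to $A^\circ+\Delta_t$ that satisfies (C1)--(C4) and stays within $1/4$ of $A^\circ$. Apply \eqref{rinott} with $\pi_i=(l,0)$ on the $l$th lock. The functional is constant by (C1), so all rates between different locks vanish. Theorem \ref{lock} therefore applies to each lock. We claim that
\begin{equation}\label{guard}
V_{k+2}\text{ is constant on any time interval on which }(V_k,V_{k+1})\notin\mathcal R .
\end{equation}
Indeed, at such a time the banks are not all zero, so $V_0\neq0$ by (C2). By (C3) some selector has $p_\tau,q_\tau>0$, and hence $\sigma_\tau=0$. One of the forms describing $\mathcal R_\tau$ is positive at $(V_k,V_{k+1})$. So (C4) gives $\sigma_{k+2,i}>0$ for all $i$, and Theorem \ref{lock} yields \eqref{guard}.

Now reverse time. The path starts in state $S_1$, and all contents decrease to zero. We construct times $s_1\leq s_2\leq\cdots$ and points $z^1,z^2,\ldots$ such that at time $s_k$
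\[
V_k=\varepsilon2^{-k}\iota(z^k),\qquad|V_{k-1}|=2|V_k|.
\]
For $k=1$ take the starting time and $z^1(t)$. Given $s_k$, let $s_{k+1}$ be the first time from $s_k$ on at which $(V_k,V_{k+1})\in\mathcal R$. It exists because $\mathcal R$ is closed and contains $(0,0)$.

By \eqref{guard}, the vector $V_{k-1}=V_{k+2}$ is constant on $[s_k,s_{k+1}]$. By (C2), $|V_k|$ cannot decrease there. Since each coordinate of $V_k$ is nonincreasing, $V_k$ is constant there too. The definition of $\mathcal R$ now shows that at time $s_{k+1}$ we have $V_{k+1}=\varepsilon2^{-k-1}\iota(z^{k+1})$, with $(z^k,z^{k+1})\in\bigcup_\tau\Gamma_\tau$. This completes the induction, and $t$ survives.
\end{proof}

\begin{example}\label{cantor}
Take $d=1$, $\Gamma_1=\{z'=3z\}$ and $\Gamma_2=\{z'=3z-2\}$ in $[0,1]^2$, with $z^0(t)=t/3$ and $z^1(t)=t$. The survivors are the numbers that have a ternary expansion without the digit $1$. The construction uses eight locks. It gives a segment of parameter matrices on which $A\ord B_t$ holds exactly when $t$ lies in the middle thirds Cantor set.
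\end{example}

We can now state the main result.

\begin{theorem}\label{main}
Let $E\subset[0,1]$ be effectively closed. For every sufficiently large $n$ there are rational $A,B_0,B_1\in P_n$ such that, for all $t\in[0,1]$, the matrix $B_t=(1-t)B_0+tB_1$ lies in $P_n$ and
\[
t\in E\iff A\cl B_t\iff A\ord B_t .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{simulate} to the program of Lemma \ref{program}. The set $D_n$ is convex, so $B_t\in P_n$.
\end{proof}

\begin{theorem}\label{consequences}
For every sufficiently large $n$ the following hold.
\begin{enumerate}
\item There is a rational $A\in P_n$ such that no algorithm decides, for rational $B\in P_n$, whether $A\ord B$. The same is true of every relation that contains $\cl$ and is contained in $\ord$.
\item None of $\ch$, $\cl$, $\ord$ is first-order definable in the real field with exponentiation, even with real parameters. In particular, none is given by finitely many inequalities in polynomials, exponentials and logarithms.
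\item The length of a shortest chain in $P_n$ from $A$ to $B$ is unbounded over the pairs with $A\ch B$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), let $E$ consist of $0$ and the numbers $2^{-e}$, $e\geq0$, for which the $e$th Turing machine never halts. Its complement in $[0,1]$ is covered exactly by the intervals $(2^{-e-1},2^{-e})$ together with the intervals $(2^{-e-1},2^{-e+1})$ for halting $e$. So $E$ is effectively closed. By Theorem \ref{main}, testing the matrices $B_{2^{-e}}$ would solve the halting problem.

For (2), Wilkie's theorem \cite{Wil} implies that every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals. Example \ref{cantor} therefore rules out $\cl$ and $\ord$. The closure of a definable set is definable, which rules out $\ch$. A bound on the length would make $\ch$ definable, so (3) follows.
\end{proof}

\section{Weibull-G and Gompertz Makeham distributions}

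The order $\ord$ can be read as a hazard rate comparison of series systems. We allow a risk common to all components to depend on the composition of the system, and assume only that it is positive and admissible. Constant functions give the models of \cite{DG}. The direction of our inequality is that of the two-component Theorems 1 and 6 there: the more heterogeneous system has the larger hazard rate.

\begin{theorem}\label{lifetimes}
Let $A,B\in P_n$ have columns $(\alpha_i,\gamma_i)$ and $(\alpha_i^*,\gamma_i^*)$. For a positive admissible function $\lambda$, consider independent components in either of the following models.
\begin{enumerate}
\item $X_i\sim GM(\alpha_i,\gamma_i,\lambda(A))$ and $Y_i\sim GM(\alpha_i^*,\gamma_i^*,\lambda(B))$.
\item $X_i\sim W\text{-}G(\lambda(A)\alpha_i,\beta,\gamma_i)$ and $Y_i\sim W\text{-}G(\lambda(B)\alpha_i^*,\beta,\gamma_i^*)$, where $\beta\geq2$ and $w$ are fixed and $w',w'',w'''\geq0$ on $(0,\infty)$.
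\end{enumerate}
In each model, $X_{1:n}\leq_{hr}Y_{1:n}$ holds for every such $\lambda$ if and only if $A\ord B$.
\end{theorem}
\begin{proof}
Fix $x>0$. The hazard rate of $X_{1:n}$ at $x$ is $n\lambda(A)+\sum_i\alpha_i\varphi(\gamma_i)$ in the first model and $\lambda(A)\sum_i\alpha_i\varphi(\gamma_i)$ in the second. Here, respectively,
\[
\varphi(\gamma)=e^{\gamma x}\qquad\text{and}\qquad\varphi(\gamma)=\beta\gamma\,w(\gamma x)^{\beta-1}w'(\gamma x).
\]
In both cases $\varphi$ is nonnegative, nondecreasing and convex. So $\alpha\varphi(\gamma)$ is convex on each segment joining two comparable points of the positive quadrant, being a product of nonnegative, nondecreasing convex functions there. Hence $\sum_i\alpha_i\varphi(\gamma_i)$ is admissible, and so is the hazard rate. This proves sufficiency.

If $A\ord B$ fails, take an admissible $\psi$ with $\psi(B)>\psi(A)=0$. Take $x$ with $\sum_i\alpha_i^*\varphi(\gamma_i^*)>0$. For $\lambda=e^{k\psi}$ with $k$ large, $Y_{1:n}$ has the strictly larger hazard rate at $x$.
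\end{proof}

By Theorem \ref{consequences}, for large $n$ no algorithm decides whether the comparison in Theorem \ref{lifetimes} holds for all such $\lambda$.

\section{Conclusion}

With one heterogeneous parameter, the comparisons that follow from T-transforms and continuity are described by partial sums. With two similarly ordered parameters and sufficiently many components, they have no algorithmic description, and any effectively closed set can appear as a section. Passing from finite chains to their limits, or to all continuous monotone functions, therefore does not produce a checkable order. For large $n$, any decidable hypothesis used in place of the chain condition in \cite{DG} must either miss some pairs of this order or use more about the model than the one-step comparison.

We have not determined the least $n$ for which $\ord$ is undecidable, or whether it stays undecidable for matrices without ties. The proof uses the restriction to $P_n$ throughout, and it does not settle the corresponding question for unrestricted chain majorization.

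\end{document}
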